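# The Working Memory Needed for Optimistic Learning from Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic agent can learn from $n$ deterministic laws with at most $n$ errors, but it does so by keeping track of all of them. We determine how much of that memory is needed. An error is a step whose immediate reward falls short of what one of $\ell$ true laws promised. The environment may vary arbitrarily with time and is never reset, but past actions affect it only through $m$ hidden bits. For any fixed target error rate $\varepsilon\le 1/10$, and with no restriction on the number of actions, the memory required is $\min\{n,\ell(m+1)\}$ bits, up to polylogarithmic factors. A randomized optimistic agent attains this with polynomial learning time. It is a dual process agent: most of its hypotheses are tested without being allowed to influence its actions. Deterministic agents need $\Omega(n)$ bits even when $m=0$. If a plan rests on $d$ laws jointly, learning with little memory takes a time whose exponent is proportional to $d$.

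**Keywords:** Optimism, Working Memory, Laws, Reinforcement Learning

## Introduction

Dual process theories distinguish an implicit system that supplies hypotheses from an explicit system that deliberates over a few of them (Evans, 2003). Sunehag and Hutter (2014, 2015) formalized this as a hypothesis generating function followed by an optimistic decision function. They also introduced environments built from *laws*, which are partial predictors, and proved an error bound linear in the number $n$ of candidate laws.

Their framework was motivated by limited resources, yet the agents they analyze retain every hypothesis that has not been contradicted. An agent that holds only a few laws must forget, and may then be misled by the same false law repeatedly. If it tries one set of $\ell$ laws after another, it faces $\binom n\ell$ candidates, and the advantage of laws is lost. Can an optimist with a small working memory learn efficiently?

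We show that the answer depends on how much the environment remembers about the agent. Suppose that past actions matter only through $m$ bits of state, and count errors in terms of immediate reward. Then about $\ell(m+1)/\varepsilon^2$ stored laws suffice to reach error rate $\varepsilon$ in polynomial time (Theorem 7). The state need not be observed, and the part of the world that the agent does not influence can be arbitrarily complicated. Conversely, with $n$ actions and less than about $\min\{n,\ell(m+1)/\varepsilon\}$ bits, no amount of time guarantees that rate (Theorem 12).

The closest results concern prediction with expert advice under memory limits (Srinivas et al., 2022; Peng and Zhang, 2023). Against an adversary that ignores the learner, polylogarithmic memory suffices for sublinear regret (Peng and Rubinstein, 2023). This remains true with bandit feedback (Braverman et al., 2026; Brukhim et al., 2026). Against an adversary that reacts, Peng and Rubinstein (2023) show that about $\sqrt n$ memory is necessary and sufficient under full feedback. Woodruff et al. (2023) give lower bounds for deterministic learners and a robust algorithm based on differential privacy. Adversaries with limited memory have been studied for streaming estimation by Ben-Eliezer et al. (2025).

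Reinforcement learning environments do react, so the polylogarithmic results above do not apply to them. Theorem 7 gives polylogarithmic memory in reactive environments, with bandit feedback, whenever $\ell$, $m$ and $1/\varepsilon$ are polylogarithmic. Its benchmark differs from regret against one expert: the reference laws must be true, but the agent competes at every step with the best of $\ell$ of them.

Several ingredients have earlier sources.

- Peng and Zhang (2023) and Peng and Rubinstein (2023) analyze random pools through the times at which a good expert, if sampled, would stay forever. The latter paper also uses pools on doubling time scales, randomly chosen members that prune a pool, and an analysis through members that do not affect the pruning. Its lower bound attacks recently used experts, as ours does.
- Hypotheses that compete by promising reward appear in Oesterheld et al. (2023), and rules that must earn their place appear in Holland (1986).
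- We use the quadratic potential of Blackwell (1956), the net argument of Haussler and Welzl (1987), and approximation by sampling as in Schapire et al. (1998).

The new step is to keep most stored laws out of the agent's behavior, so that the environment cannot react to them. We prove that acting on a random fraction of the store keeps the rest of it small.

**Outline.** We first fix the setting, then define the agent and analyze it. The lower bound follows. The last technical section treats plans that depend on several laws.

**Laws and environments.** At each step $t$ the agent chooses an action from a finite set $\mathcal A$. Action $a$ would earn $r_t(a)\in[0,1]$, and only the reward of the chosen action is seen. There is a set $\mathcal T$ of $n\ge2$ laws.

**Definition 1** (Promises). *At step $t$ each law $\tau$ names an action $a_t(\tau)$ and promises a reward $b_t(\tau)\in[0,1]$. The promise is false if $r_t(a_t(\tau))<b_t(\tau)$.*

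A law in the sense of Sunehag and Hutter names the action for which it predicts the highest reward. If it predicts no reward, it promises $0$.

**Definition 2** (State). *An environment has $m$ bits of state if there is a variable $e_t$ with at most $2^m$ values, evolving by $e_{t+1}=f_t(e_t,a_t)$, such that $r_t(\cdot)$ and all promises at step $t$ are functions of the situation $(t,e_t)$. A law is sound if its promise is not false in any situation.*

The functions in this definition are unknown to the agent and may depend on $t$ in any way. The definition therefore covers a process with $2^m$ states driven by arbitrary external inputs or noise: fix the inputs and absorb them into $t$.

An agent *has $s$ bits of memory* if it carries at most $s$ bits from one step to the next. It knows $t$ and the parameters of the problem. Within a step it may inspect the current promises, toss fresh coins and compute freely.

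**Definition 3** (Errors and learning). *Given a set $X$ of sound laws, step $t$ is an error if $r_t(a_t)<\max_{x\in X}b_t(x)$. An agent reaches error rate $\varepsilon$ in time $T_0$ if its expected number of errors in the first $T$ steps is at most $\varepsilon T$, for every $T\ge T_0$, every environment with $m$ bits of state, and every set $X$ of at most $\ell$ sound laws.*

We assume $1\le\ell\le n$. If the laws in $X$ together predict the reward of every action, these errors are the $0$-errors of Sunehag and Hutter (2014) with discount factor $\gamma=0$. In general $X$ need not describe the whole environment.

**Example 4** (The unrestricted optimist). Keep one bit per law, recording whether it has been caught making a false promise. Follow the highest promise among the remaining laws. Every error removes a law, so $n$ bits give at most $n$ errors.

## An Agent with Limited Working Memory

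Sampling a few laws and keeping those that prove useful runs into a difficulty. Once the agent acts on a true law, the environment can use $\log_2 n$ bits to remember this and avoid the situations in which that law is useful. After the agent has dropped the law, those situations can return.

Our agent therefore stores two kinds of *entries*, each entry being a copy of a law. *Explicit* entries guide action. *Implicit* entries are only observed. The same law may occupy several entries.

**Parameters.** Given $0<\varepsilon\le1$, put
$$\eta=1/\lceil12/\varepsilon\rceil,\qquad A=\min\{n,|\mathcal A|\},\qquad \theta=\eta/\ell,\qquad \Delta=A/\eta^2 .$$
Let $H$ be the least positive integer for which $N:=2^H-1\ge 24Hn/\eta$. Define
$$Q=\frac{200H\Lambda(m+\Lambda)}{\eta},\quad M=\frac{H^2Q}{\theta},\quad D=H^2M,\quad K=\frac{D\Delta}{\eta},\quad L=\frac{48HK}{\theta},\quad T_0=NL .$$
Here $\Lambda$ is the least positive integer with $e^\Lambda\ge100\,nT_0^2/\eta$. It exists because $T_0$ is polynomial in $\Lambda$. Both $H$ and $\Lambda$ are $O(\log(n(m+2)/\varepsilon))$, and $\tilde O$ hides powers of this logarithm.

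The agent starts afresh every $T_0$ steps, while the environment simply continues. Each such *epoch* consists of $N$ blocks of $L$ steps.

### The Decision Function

**Definition 5** (Optimistic choice). *Each explicit entry has a trust $w\in\{0,\dots,K\}$. Step $t$ proceeds as follows.*

1. *Each explicit entry is entertained independently with probability $w/K$. Let $B_t$ be the highest entertained promise, or $0$ if there is none. A law $\tau\in\mathcal T$ outbids at step $t$ if $b_t(\tau)>B_t$.*
2. *With probability $1-\eta$, the agent follows an entertained entry that promises $B_t$, acting arbitrarily if there is none.*
3. *Otherwise it probes. If $|\mathcal A|\le n$, it plays a uniformly random action, and all laws naming that action are tested. If $|\mathcal A|>n$, it follows a uniformly random law, and only that law is tested. A tested law whose promise is false is exposed.*
4. *Each trust becomes $\max\{0,w+u-\Delta y\}$, where $u$ indicates that the entry's law outbid and $y$ that it was exposed.*

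Every law is tested with probability exactly $\eta/A$. An entry of trust $K$ is always entertained and cannot outbid, so trust never exceeds $K$. Step 2 is the optimistic decision function of Sunehag and Hutter, applied to the entertained hypotheses.

### The Hypothesis Generating Function

For $b\in\{1,\dots,N\}$, let $2^j$ be the largest power of two dividing $b$. The *window* $W_b$ consists of blocks $b,\dots,b+2^j-1$. It has *level* $j<H$ and length $|W_b|=2^jL$. All windows lie inside the epoch, and windows of the same level are disjoint. The window that starts just after $W_b$ ends, if there is one, has a higher level.

**Definition 6** (Generating and discarding entries). *At the start of block $b$, create a Poisson number of entries with mean $M/6$, whose laws are independent and uniform in $\mathcal T$. Together with the survivors of the windows that have just ended, they form the cohort of $W_b$.*

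*Each member of the cohort independently becomes explicit, with trust $0$, with probability $1/(2H)$. The others are implicit during $W_b$.*

*The score of an entry is the number of steps since its creation at which its law outbid. An entry survives $W_b$ if it was implicit, its law was not exposed during $W_b$, and its score at the end of $W_b$ is at least $\theta|W_b|$. All other members are then discarded.*

If the number of entries would exceed $D$, we say that the agent *overflows*. It then empties its store and acts arbitrarily until the epoch ends. By the *uncapped process* we mean Definitions 5 and 6 without this rule.

## Error Analysis

**Theorem 7.** *For all $n,\ell,m$ and $0<\varepsilon\le1$, this agent reaches error rate $\varepsilon$ in time*
$$T_0=\tilde O\big(n\min\{n,|\mathcal A|\}\,\ell^2(m+1)/\varepsilon^7\big).$$
*It stores at most $D=\tilde O(\ell(m+1)/\varepsilon^2)$ laws, uses $\tilde O(\ell(m+1)/\varepsilon^2)$ bits, and consults at most $D+1$ laws per step.*

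The proof has two halves. First, few entries can survive a window. If many did, some explicit entry would resemble them and gain trust, and they would stop outbidding. Second, if sound laws outbid often, then implicit copies of them accumulate, because the environment cannot see that they are stored. Together these show that sound laws seldom outbid.

We fix an epoch, condition on its past, and work with the uncapped process. For a window $W$ and a law $\tau$, let

- $u_W(\tau)$ be the number of steps of $W$ at which $\tau$ outbids;
- $v_W(\tau)$ be the number at which its promise is false;
- $y_W(\tau)$ be the number at which it is exposed.

We use the standard Chernoff bounds for a binomial or Poisson variable $Z$ of mean $\mu$:
$$\mathbb P(Z\ge z)\le2^{-z}\ \text{ for } z\ge6\mu,\qquad \mathbb P(Z\le\mu/2)\le e^{-\mu/8}.\tag{1}$$

**Lemma 8** (Trust). *If $\tau$ is the law of an explicit member of the cohort of $W$, then*
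$$u_W(\tau)\le K+\Delta y_W(\tau).\tag{2}$$
*The expected number of steps before overflow at which some entertained promise is false is at most $2\eta T_0$.*

*Proof.* The final trust is at least $u_W(\tau)-\Delta y_W(\tau)$ and at most $K$. This gives (2).

Now condition on everything preceding a step that comes before overflow. List the explicit entries in order of decreasing promise. Let $p_i=w_i/K$, and let $v_i$ indicate that the promise of entry $i$ is false. Entry $i$ can outbid only if no earlier entry is entertained, so
$$\mathbb E\sum_ip_iu_i\le\sum_ip_i\prod_{j<i}(1-p_j)\le1 .$$
The update increases $w_i^2$ by at most $2w_i(u_i-\Delta y_i)+u_i+\Delta^2y_i$, and $\mathbb E[\Delta y_i]=v_i/\eta$. Thus the expected increase of $\Phi=\sum_iw_i^2$ is at most
$$2K-\frac{2K}\eta\sum_ip_iv_i+D\Big(1+\frac\Delta\eta\Big)\le 4K-\frac{2K}{\eta}\sum_ip_iv_i .$$
The potential $\Phi$ starts at zero and is nonnegative. Adding or discarding entries does not increase it. Hence the expected total of $\sum_ip_iv_i$ over the steps before overflow is at most $2\eta T_0$. At each step, $\sum_ip_iv_i$ bounds the probability that a false promise is entertained. □

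**A good event.** Let $O_t$ be the set of laws that outbid at step $t$, and $F_t$ the set whose promise is false. The situation determines $F_t$ and leaves at most $n+1$ possibilities for $O_t$. So $(O_t,F_t)$ belongs to a collection $\mathcal P$, fixed before the epoch, with
$$|\mathcal P|\le T_02^m(n+1)\le e^{m+\Lambda}.$$

Call $\alpha\le1$ a *rate* if $\alpha=2^i\theta/H$ for some $0\le i<H$. For a rate $\alpha$, put
$$J=\lceil48\Lambda/(\eta\alpha)\rceil\le49\Lambda/(\eta\alpha).$$
Every sequence $(O^1,F^1),\dots,(O^J,F^J)$ from $\mathcal P$ defines a set
$$R=\{\tau:\ \tau\in O^i\text{ for at least }\alpha J/2\text{ indices }i,\text{ and }\tau\notin F^i\text{ for all }i\}.\tag{3}$$
Let $\mathcal R_\alpha$ be the family of these sets. It has at most $e^{(m+\Lambda)J}$ members.

Let $\mathcal E$ be the event that the following hold for all windows $W$, laws $\tau$ and rates $\alpha$.

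- **(a)** If $y_W(\tau)=0$, then $v_W(\tau)\le A\Lambda/\eta$.
- **(b)** $y_W(\tau)\le2\eta\,v_W(\tau)/A+\Lambda$.
- **(c)** If $R\in\mathcal R_\alpha$ contains the laws of more than $Q/(2\alpha)$ members of the cohort of $W$, then it contains the law of an explicit member.
- **(d)** At most $M$ entries are created at the start of $W$.

Each instance fails with probability at most $e^{-\Lambda}$, as follows.

Put $\pi=\eta/A$, and let $y,v$ be the running counts for $\tau$ within $W$. Given the past, a false promise is exposed with probability $\pi$. Therefore $\mathbf 1[y=0](1-\pi)^{-v}$ and $\exp(y-2\pi v)$ are nonnegative supermartingales starting at $1$. Markov's inequality gives the claim for (a) and (b).

For (c), condition on everything before the explicit members are chosen. A given $R$ is missed with probability at most
$$e^{-Q/(4H\alpha)}=e^{-50\Lambda(m+\Lambda)/(\eta\alpha)}\le e^{-(m+\Lambda)J-\Lambda},$$
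and we take a union bound over $\mathcal R_\alpha$. For (d), use (1).

Summing over all instances,
$$\mathbb P(\mathcal E^c)\le(2n+H+1)Ne^{-\Lambda}\le\eta/25.\tag{4}$$

**Lemma 9** (Few entries outbid with impunity). *On $\mathcal E$, for every window $W$ and rate $\alpha$, at most $Q/\alpha$ members of the cohort of $W$ carry a law with $y_W=0$ and $u_W\ge\alpha|W|$.*

*Proof.* Fix an outcome in $\mathcal E$, and let $S$ be the set of these members. The parameters satisfy
$$\alpha|W|\ge48K,\qquad K\ge200\Lambda^2\Delta.\tag{5}$$
For the purpose of the argument, draw $J$ steps of $W$ independently and uniformly. Let $R\in\mathcal R_\alpha$ be the set (3) formed from their pairs $(O_t,F_t)$.

Consider the law of a member of $S$. By (1), it outbids in fewer than $\alpha J/2$ of the draws with probability at most $e^{-\alpha J/8}\le1/8$. By (a) and (5), its promise is false in some draw with probability at most
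$$\frac{JA\Lambda}{\eta|W|}\le\frac{49\Lambda^2\Delta}{\alpha|W|}\le\frac18 .$$
By Markov's inequality, $R$ contains the laws of at least half of $S$ with probability at least $1/2$.

Now consider the law $\tau$ of an explicit member. If $u_W(\tau)<\alpha|W|/12$, then (1) gives $\mathbb P(\tau\in R)\le2^{-\alpha J/2}\le e^{-\Lambda}$. Otherwise (2), (b) and (5) give
$$\frac{\alpha|W|}{12}\le K+\Delta\Lambda+\frac{2v_W(\tau)}\eta\le\frac{\alpha|W|}{24}+\frac{2v_W(\tau)}{\eta}.$$
Then $v_W(\tau)\ge\eta\alpha|W|/48$, so $\mathbb P(\tau\in R)\le e^{-\eta\alpha J/48}\le e^{-\Lambda}$. Thus $R$ contains the law of some explicit member with probability at most $ne^{-\Lambda}<1/2$.

Some draw therefore yields an $R$ that contains the laws of at least half of $S$ and the law of no explicit member. By (c), $|S|/2\le Q/(2\alpha)$. □

**Lemma 10** (The store stays small). *On $\mathcal E$, every window has at most $M$ survivors, and there is no overflow.*

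*Proof.* Let $W$ have level $k$. A survivor of $W$ has spent its life in consecutive windows of increasing levels, ending with $W$, and was exposed in none of them. The earlier windows have total length less than $2^k$ blocks. Hence, for each $j\le k$, there are at most $2^{k-j}$ windows of level $j$ through which a survivor of $W$ can have passed.

The survivor's score is at least $\theta2^kL$. In one of its windows $W'$, say of level $j$, it therefore outbid at least $\theta2^kL/H=\alpha|W'|$ times, where $\alpha=2^{k-j}\theta/H$. Necessarily $\alpha\le1$. By Lemma 9, the number of survivors is at most
$$\sum_{j=0}^k2^{k-j}\,\frac{QH}{2^{k-j}\theta}\le\frac{H^2Q}\theta=M.$$
A cohort receives survivors from at most $H-1$ windows, and at most $M$ new entries by (d). At most $H$ windows are in progress at once. The number of entries is thus at most $H^2M=D$. □

*Proof of Theorem 7.* An entry takes $O(\Lambda)$ bits, so the resource bounds follow from the parameters and the overflow rule.

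Before overflow, an error requires a probe, a false entertained promise, or a member of $X$ that outbids. In the absence of all three, the reward is at least $B_t\ge\max_{x\in X}b_t(x)$. The first two causes account for at most $3\eta T_0$ steps in expectation, by Lemma 8. It remains to bound the third in the uncapped process.

Let $u_i(x)$ be the number of steps of block $i$ at which $x$ outbids. Call block $b$ *$x$-poor* if
$$\sum_{i=b}^{b'}u_i(x)<\theta L(b'-b+1)\quad\text{for some }b\le b'\le N.$$
Take the first $x$-poor block together with such an interval. Then take the first $x$-poor block after that interval, and continue. The resulting disjoint intervals cover all $x$-poor blocks, so $x$ outbids at most $\theta T_0$ times in those blocks.

Call a block *rich* if it fails to be $x$-poor for some $x\in X$. Outside the rich blocks, members of $X$ outbid at most $\ell\theta T_0=\eta T_0$ times in total. We claim that
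$$\mathbb P(\text{more than }\eta N\text{ blocks are rich})\le2\eta/25.\tag{6}$$

To prove this, toss in advance $H$ coins for each entry, one per level, deciding whether it becomes explicit in a window of that level. Call the entry *hidden* if all its coins say implicit. This has probability $(1-1/(2H))^H\ge1/2$.

Let $Z_{b,\tau}$ be the number of hidden entries with law $\tau$ created at block $b$. By Poisson splitting, these are independent Poisson variables of mean at least $M/(12n)$. They are also independent of the other entries, of the coins used for those entries, and of the probes. In the uncapped process, hidden entries affect neither the actions nor the values $B_t$. Consequently the counts $u_i(x)$ are independent of the $Z_{b,\tau}$.

Condition on these counts. For each rich block $b$, choose $x_b\in X$ for which $b$ is not $x_b$-poor. A hidden entry with law $x_b$ created at block $b$ is never explicit. It is never exposed, since $x_b$ is sound. At the end of each of its windows its score is at least $\theta$ times its age, and its age is at least the length of that window. It therefore survives through the end of the epoch.

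The number of these entries is $Z=\sum_{b\text{ rich}}Z_{b,x_b}$. If more than $\eta N\ge24Hn$ blocks are rich, then $Z$ is Poisson with mean greater than $2HM$. By (1), $Z>HM$ with conditional probability at least $1/2$. But at most $H$ windows end with the epoch, so Lemma 10 gives $Z\le HM$ on $\mathcal E$. Together with (4), this proves (6).

Rich blocks thus contain at most $(\eta+2\eta/25)T_0$ steps in expectation. Overflow has probability at most $\eta/25$. Adding the contributions, an epoch has at most $6\eta T_0$ expected errors. The first $T\ge T_0$ steps meet at most $2T/T_0$ epochs, which gives at most $12\eta T\le\varepsilon T$ expected errors. □

**Remark 11.** The bound on the state was used only to count $\mathcal P$. Theorem 7 therefore also holds against an adversary that remembers every past action, provided that it chooses at each step among $2^m$ situations fixed in advance.

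## The Necessity of Memory

We use one simple set of laws. There are $n$ actions, and at each step the environment displays a subset of them, the *menu*. Law $i$ names action $i$. It promises $1$ if $i$ is on the menu and $0$ otherwise. Write $\lambda=\lceil\log_2n\rceil$.

**Theorem 12.** *Let $\varepsilon\le1/10$. For these laws, consider any randomized agent with $s$ bits of memory, where $1\le s\le n/64$.*

1. *If $s\le\ell(m+1)/(160\,\varepsilon\lambda)$, the agent does not reach error rate $\varepsilon$ in any finite time.*
2. *Restrict Definition 3 to cases in which some law of $X$ promises reward $1$ in every situation. Reaching error rate $\varepsilon$ still takes time at least $\frac18\big(n/(64s)\big)^\kappa$, for every integer $\kappa$ with $1\le\kappa\le\min\{\ell,\ \ell(m+1)/(16s\lambda)\}$.*
3. *If the agent is deterministic, the conclusion of part 1, and that of part 2 with $\kappa=\ell$, hold for $m=0$ with no further condition on $s$.*

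The environment withdraws each action as soon as it has been used, so the agent soon runs out of actions that it knows to be good. The exponent $\ell$ in part 2 cannot be increased when $s\ge\ell\lambda$. Under that restriction, an agent can hold one $\ell$-set at a time and move to the next whenever its reward is below $1$, making at most $\binom n\ell$ errors.

*Proof.* Put $k_0=\lfloor m/\lambda\rfloor+1\ge(m+1)/\lambda$. Let $q_0=\lfloor\ell/(10\varepsilon)\rfloor$ in part 1 and $q_0=\lfloor\ell/\kappa\rfloor$ in part 2. In both cases the assumptions give $q_0k_0\ge8s$. Set $q=\min\{q_0,8s\}$ and $k=\lceil8s/q\rceil$. Then
$$k\le k_0,\qquad 8s\le qk\le16s.$$
Form $q$ disjoint groups, each consisting of $g=\lfloor n/(2q)\rfloor$ pairs of actions. We have $g\ge2k$ and $k/g\le64s/n$.

In each pair, declare one action *good* by a fair coin. Divide time into rounds of $k$ steps, and assign each round an independent uniformly random group. The menu consists of those pairs of the current group from which no action has yet been played in the round. The reward is $1$ for a good action on the menu and $0$ otherwise. The laws of good actions are sound. Once the random choices are fixed, the state is a list of at most $k-1$ pairs, which fits in $m$ bits.

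Fix the agent's coins and a round. Let $S_{\sigma,j}$ be the reward collected in that round if the agent starts it with memory $\sigma$ and the group is $j$. For fixed $\sigma$, these variables are independent over $j$. Each step concerns a fresh pair or earns nothing, so
$$\mathbb E\,e^{S_{\sigma,j}}\le\Big(\frac{1+e}2\Big)^k\le e^{5k/8}.$$
By Jensen's inequality,
$$\mathbb E\max_\sigma\sum_jS_{\sigma,j}\le s\ln2+\frac{5qk}8\le\frac{3qk}4 .$$
The group of the round is independent of the good actions and the actual starting memory taken together. In expectation, at least a quarter of the steps of every round are therefore unrewarded.

*Part 1.* Choose $\min\{\ell,q\}$ groups at random and one random pair in each. Let $X$ consist of the laws of their good actions. These pairs are independent of the run. At any step, one of them is on the menu with conditional probability at least $\frac12\min\{1,\ell/q\}\ge5\varepsilon$. Over any whole number of rounds, the expected error rate is thus at least $5\varepsilon/4$. Some fixed environment and set $X$ attain this average.

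*Part 2.* Choose $\min\{\kappa,g\}$ random pairs in each group, and let $X$ consist of the laws of their good actions. Then $|X|\le\ell$. Modify the environment to display the entire group whenever all its chosen pairs have been withdrawn. Now $X$ always promises $1$.

In the unmodified run, this condition arises in a given round with probability at most $(k/g)^\kappa\le(64s/n)^\kappa$. Over $T'=\lfloor\frac18(n/(64s))^\kappa\rfloor$ rounds, the two runs therefore differ with probability at most $1/8$. If $T'\ge1$, the expected error rate over those rounds is at least $1/4-1/8>\varepsilon$. So the learning time is at least $T'+1$, which is also true if $T'=0$.

*Part 3.* Apply parts 1 and 2 with $m$ large enough to satisfy their conditions. A deterministic agent has only one run in the resulting environment. Replaying the menus and reward functions of that run produces the same errors with $m=0$. □

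Example 4 and Theorems 7 and 12 give the following.

**Corollary 13.** *Fix $\varepsilon\le1/10$. In the worst case over sets of $n$ laws and over action sets, the memory needed to reach error rate $\varepsilon$ is $\min\{n,\ell(m+1)\}$ bits, up to factors polylogarithmic in $n$. The upper bound is attained with polynomial learning time. For deterministic agents the memory needed is $\Theta(n)$, whatever $\ell$ and $m$ are.*

## Plans Supported by Several Laws

When reward is delayed, a promise may rest on several laws that predict intermediate observations. Group the steps into *trials* of a fixed length, with returns scaled to $[0,1]$. A set of laws promises the largest return that some action sequence guarantees, provided no law in the set is contradicted. If all its laws are true, this promise is sound.

We can now apply Theorem 7 with trials as steps, action sequences as actions, and the $\binom nd$ sets of size $d\le\ell$ as laws.

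**Corollary 14.** *Suppose that trials, with these promises, form an environment with $m$ bits of state. Count a trial as an error if its return is below the promise of some $d$ out of $\ell$ given true laws. An agent with $\tilde O(\ell^d(m+1)/\varepsilon^2)$ bits reaches error rate $\varepsilon$ within $\tilde O((n\ell)^{2d}(m+1)/\varepsilon^7)$ trials, where $\tilde O$ also hides powers of $d$.*

An agent with $n$ bits still makes at most $n$ errors, because every failed plan contradicts a law. With little memory, an exponent proportional to $d$ cannot be avoided. This is a trade-off between memory and samples of the kind that Raz (2016) found for parity learning.

**Theorem 15.** *Let $d\le s\le n/100$. There is a set of $n$ laws, for trials of $d$ steps, with the following property. Take any randomized agent that carries $s$ bits between trials, and any*
$$T\le\frac1{10^5s}\Big(\frac n{100s}\Big)^d .$$
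*Then there is an environment with no state between trials, in which $d$ true laws promise return $1$ in every trial, but the agent's expected number of errors in $T$ trials is at least $T/50$.*

*Proof.* Let $g=\lfloor n/(2d)\rfloor\ge n/(4d)$. Actions are pairs $(i,\beta)$ with $i\le g$ and $\beta\in\{0,1\}$. A *route* is a sequence of $d$ actions. Each trial displays a set of offered routes.

The environment has secret bits $z_{h,i}$, for $h\le d$ and $i\le g$, which we choose uniformly. The agent starts each trial alive and observes whether it remains so. It stays alive after playing $(i,\beta)$ at step $h$ exactly when its actions so far begin an offered route and $\beta=z_{h,i}$. The return is $1$ if it is alive at the end and $0$ otherwise.

Law $(h,i,\beta)$ predicts that a living agent which plays $(i,\beta)$ at step $h$, along an offered route, stays alive and is paid if $h=d$. It is true if $\beta=z_{h,i}$. Any remaining laws predict nothing. Call a route *safe* if its $d$ laws all agree with $z$. There are $g^d$ safe routes.

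In the *null* world, each trial offers each route independently with probability
$$p=\tfrac14\big(d/(24s)\big)^d .$$
In the *planted* world, one uniformly random safe route $x$ is also offered in every trial. Its laws always promise return $1$. By averaging, it suffices to prove the bound in the planted world with the agent's coins fixed.

*Failures in the null world.* Let $\sigma$ be the memory at the start of a trial. Call law $(h,i,\beta)$ *trusted* if $\mathbb P(z_{h,i}=\beta\mid\sigma)\ge3/4$. A trusted law lowers the conditional entropy of its bit by more than $1/6$ of a bit. Since the secret bits are independent, the expected number of trusted laws is at most $6s$.

With probability at least $3/4$ there are at most $24s$ trusted laws. In that case at most $(24s/d)^d$ routes consist entirely of trusted laws. So with probability at least $1/2$ no such route is offered. The offer is independent of $(\sigma,z)$, so on this event the route that the agent attempts fails with conditional probability at least $1/4$. The expected number of failures is at least $T/8$.

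*Comparing the worlds.* Fix $z$. Let $Y_t$ consist of the return of trial $t$ and the memory after it. Given the preceding memory, write $P$ and $P^x$ for its distributions in the two worlds.

The distribution $P^x$ is $P$ conditioned on $x$ being offered. Hence $p\,\mathrm{KL}(P^x\|P)$ is at most the mutual information between $Y_t$ and the indicator of that event. These indicators are independent over $x$, and $Y_t$ has entropy at most $2s$ nats. Put
$$\delta_t=\sum_y\big(\sqrt{P^x(y)}-\sqrt{P(y)}\big)^2\le\mathrm{KL}(P^x\|P).$$
The average of $\delta_t$ over safe $x$ is at most $2s/(pg^d)\le8s(96s/n)^d$. The null run is independent of $x$ given $z$, so $\mathbb E\sum_t\delta_t\le10^{-4}$ in the null world.

Let $\xi_t=\sqrt{P^x(Y_t)/P(Y_t)}-1$. In the null world, given $z$, $x$ and the earlier $Y$'s, it has mean $-\delta_t/2$ and second moment at most $\delta_t$. Therefore
$$\mathbb E\Big|\sum_t\xi_t\Big|\le10^{-2}+10^{-4},\qquad\mathbb E\sum_t\xi_t^2\le10^{-4}.$$
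Outside an event of probability at most $1/16$, both $|\sum_t\xi_t|$ and $\sum_t\xi_t^2$ are at most $1/4$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the likelihood ratio $\prod_t(1+\xi_t)^2$ is then at least $1/e$. The expected number of failures in the planted world is consequently at least $(T/8-T/16)/e\ge T/50$, and each failure is an error. □

## Conclusions

For errors in immediate reward and a fixed target rate, the memory needed to learn from $n$ deterministic laws is $\min\{n,\ell(m+1)\}$, up to logarithmic factors. It is governed by the number of true laws that the agent must match and by how much the world retains of its actions. The agent that attains the bound gives each of the two processes a definite job. Optimistic action on the explicit hypotheses limits how many implicit ones can appear promising, while the implicit ones gather evidence to which the environment cannot react.

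Several questions remain. The upper and lower bounds on memory differ by a factor $1/\varepsilon$ besides logarithms, and we have not optimized the learning time or the large constants. The lower bound uses $n$ actions, so less memory may suffice when actions are few. Laws whose promises hold only in expectation are not covered.
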